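\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Th}{\mathcal{T}}
\newcommand{\DPLLT}{\textup{DPLL(}$\Th$\textup{)}}
\newcommand{\Learn}{$\Th$\textup{-\textsc{learn}}}
\newcommand{\init}{\mathit{init}}
\newcommand{\assert}{\mathit{assert}}
\newcommand{\val}{\mathit{val}}
\newcommand{\su}{\mathit{sup}}
\newcommand{\rst}{{\upharpoonright}}

\title{Exponential DPLL(T) Proofs for a Concurrency Problem\\ with New Theory Atoms of Bounded Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadarean, Horn and King showed that \DPLLT{} needs $N!$ theory lemmas to verify a counter shared by $N$ threads, provided that it uses only the atoms of the input. They conjectured a similar bound for resolution after bit-blasting. We prove a lower bound for the same two encodings without fixing the alphabet. A proof may introduce arbitrary atoms, each relating at most $d\ge2$ input variables of one theory, and may learn any valid clause. If the domains of the theories have at least $2N+4$ elements, every such proof has $2^{\Omega(N/d)}$ clauses. For $d\le N$ the exponent is optimal up to a factor $O(\log d)$. Under the same domain assumption, with words of $O(\log N)$ bits and circuits of polynomial size, the bit-blasted formulas have resolution complexity $2^{\Theta(N)}$. They are therefore exponentially hard, but the factorial conjecture is false. For the fixed alphabet we raise the bound from $N!$ to $\lfloor \mathrm{e}N!\rfloor$ lemmas, which is optimal up to an additive $O(N^3)$.
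\end{abstract}

\section{Introduction}

Solvers for satisfiability modulo theories (SMT) refute a formula by combining theory lemmas with propositional resolution. In the basic \DPLLT{} framework, lemmas are written in the alphabet of atoms that occur in the input. This restriction can make easy problems look hard. The diamonds problem, for example, needs exponentially many lemmas over its own atoms, yet it has short proofs once a few new atoms in two variables are available~\cite{BDM}. A lower bound for a fixed alphabet thus leaves open whether the difficulty lies in the problem or in the alphabet.

Hadarean, Horn and King~\cite{HHK} proposed a challenge problem from concurrent software verification: $N$ threads each increment a shared counter once, and the counter must be shown never to exceed $N$. For two partial-order encodings~\cite{AKT,HK} of this problem, they proved that every fixed-alphabet proof has at least $N!$ lemmas. They suggested leaving the fixed alphabet as a way to improve solvers. Their theorem does not cover bit-blasting, for which they conjectured a similar factorial bound on the basis of experiments.

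In this paper, we show that the problem stays hard when the alphabet is extended. We give a general criterion for lower bounds on \emph{$d$-ary proofs}, whose atoms are arbitrary relations among at most $d$ variables of one theory. Bounds, equalities, difference constraints, and all gates obtained by bit-blasting the input atoms are covered by $d=2$. The criterion rests on \emph{hidden critical frames}, which are random ways of placing an unsolvable matching problem inside the formula. It counts all clauses of a proof. This is necessary, because with new atoms the challenge problem needs only $O(N^3)$ lemmas.

\paragraph{Contributions.}
(1)~We give a lower bound criterion that does not depend on the alphabet (Theorem~\ref{thm:criterion}). The remaining results hold for both encodings of the challenge problem whenever the domains have at least $2N+4$ elements.
(2)~For $2\le d\le N$, the smallest $d$-ary proof has size between $2^{\Omega(N/d)}$ and $2^{O((N/d)\log d)}$ (Theorems~\ref{thm:main} and~\ref{thm:upper}). The size is therefore $2^{\Theta(N)}$ for every constant $d$, and polynomial size requires $d=\Omega(N/\log N)$.
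(3)~Resolution needs $2^{\Omega(N)}$ clauses after bit-blasting, whatever circuits are used for the atoms. With words of $O(\log N)$ bits and circuits of polynomial size, $2^NN^{O(1)}$ clauses suffice, which disproves the conjecture (Corollary~\ref{cor:blast} and Theorem~\ref{thm:blast}).
(4)~Over the fixed alphabet, the least number of lemmas is $\lfloor\mathrm{e}N!\rfloor+O(N^3)$ (Theorem~\ref{thm:fixed}).

\paragraph{Organization.}
Section~\ref{sec:criterion} proves the criterion, and Section~\ref{sec:problem} recalls the problem and its encodings. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:concl} discusses related work and open questions. Two proofs are given in Appendix~\ref{app}.

\section{Hidden Critical Frames}
\label{sec:criterion}

This section gives a counterpart of the non-interference theorem of~\cite{HHK} for proofs that choose their own atoms. The plan is that of Segerlind, Buss and Impagliazzo~\cite{SBI}: a switching lemma simplifies every line of a short proof, and an expansion argument excludes proofs with simple lines.

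\paragraph{Proofs.}
Let $\Th$ combine theories with disjoint sorts and signatures, one sort for each theory, and fix a model of each. Let $\phi$ be a $\Th$-formula in CNF. An \emph{atom of arity $k$} is a name for an arbitrary relation among $k$ variables of $\phi$ of the same sort. A clause is \emph{valid} if every assignment of values to the variables satisfies it. In particular, all $\Th$-valid clauses are valid. Since different sorts share no variables, every valid clause has a valid subclause of a single sort.

Suppose that the atoms of $\phi$ have arity at most $d$. A \emph{$d$-ary proof} for $\phi$ is a sequence of clauses over atoms of arity at most $d$ that ends in the empty clause. Each clause is a clause of $\phi$, a valid clause (a \emph{lemma}, obtained by \Learn), or a resolvent of two earlier clauses. The \emph{size} is the number of clauses. Lemmas may have any length and may be arbitrarily hard to check. A \emph{fixed-alphabet proof} uses only the atoms of $\phi$.

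\paragraph{Matchings.}
Gabber and Galil~\cite{GG} proved that for every square $n$ there is a bipartite graph of maximum degree at most $5$, with sides $B$ and $X'$ of size $n$, in which the neighbourhood of every $I\subseteq B$ satisfies
\begin{equation}\label{eq:GG}
 |\Gamma(I)|\ \ge\ |I|+\kappa\,|I|\,(1-|I|/n),\qquad \kappa=(2-\sqrt3)/4 .
\end{equation}
Delete one vertex of $X'$ to obtain $X$, and add a \emph{loop} $\{b\}$ at each $b\in B$. Call the result $H_n$, and call the vertices in $B$ \emph{slots}. We regard edges as sets of vertices. The edge set $E$ includes the loops, and $|E|\le6n$.

A \emph{matching} is a set of pairwise disjoint edges. An edge is \emph{proper} if it is not a loop, and a matching is proper if all its edges are. A \emph{perfect} matching covers every vertex, so it has exactly one loop. A proper matching $\tau$ is \emph{safe} if more than $n/2$ different loops occur in perfect matchings that contain $\tau$. Thus a safe matching extends to a perfect one, and its subsets are safe.

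\begin{lemma}\label{lem:safe}
Let $n\ge12$ be a square. The empty matching is safe. If $\tau$ is safe, $|\tau|+1\le n/200$, and $\tau$ does not cover the vertex $u$, then $\tau\cup\{e\}$ is safe for some proper edge $e\ni u$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\paragraph{Frames.}
A \emph{frame} for $\phi$ over $H_n$ gives each variable $x$ either a constant value, or a vertex called its \emph{anchor} together with an injective labelling of the edges at that vertex by values for $x$. A matching that covers the anchor gives $x$ the label of the covering edge. A perfect matching therefore gives a value to every variable.

We use random frames with finite support. A \emph{fact} is a statement $x=a$, where $a$ is a constant or label of $x$ in some frame of the support. A \emph{projection} is a map from a set of facts to $\{0,1\}\cup E$. A frame $\omega$ defines a projection on all facts:
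\[
 \omega(x=a)=\begin{cases}
 1&\text{if $x$ has the constant value $a$,}\\
 e&\text{if $x$ is anchored and $a$ is its label on the edge $e$,}\\
 0&\text{otherwise.}
 \end{cases}
\]
We write $\omega^0$ for this projection with all loops replaced by $0$. For a sort $\Sigma$, we write $\omega^\Sigma$ for the part of $\omega$ on the facts of that sort, with loops retained.

For a projection $\theta$ and a matching $\tau$, the projection $\theta\rst\tau$ replaces each edge of $\tau$ by $1$, and each other edge that meets an edge of $\tau$ by $0$. If $\tau\subseteq\tau'$, then $(\theta\rst\tau)\rst\tau'=\theta\rst\tau'$. Hence $\theta\rst\tau$ determines $\theta\rst\tau'$.

\begin{definition}
A frame is \emph{critical} if for each clause of $\phi$ there is a set of at most four vertices with the following property: every proper matching that covers them gives values to all variables of some literal of the clause, and makes that literal true.

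A random projection $\theta$ is \emph{$K$-hidden} if, for every edge $e$ and every fact $f$ in its domain,
\[
 \Pr\bigl[\,\theta(f)=e \bigm| \theta\rst\{e\}\,\bigr]\le 1/K .
\]
A random frame $\omega$ is $K$-hidden if $\omega^0$ and all the $\omega^\Sigma$ are.
\end{definition}

Informally, once an edge has been put into the matching, one cannot tell which facts used to depend on it.

\paragraph{Runs.}
A \emph{term} is a list of at most $d$ facts. Let $\theta(T)$ be the set of edges to which $\theta$ maps facts of the term $T$. The term is \emph{true} under $\theta$ if all its facts map to $1$. It is \emph{alive} if none maps to $0$ and $\theta(T)$ is a matching. Note that $T$ is alive under $\theta\rst\tau$ exactly when it is alive under $\theta$ and $\theta(T)\cup\tau$ is a matching.

A \emph{run} of $\theta$ on an ordered list of terms starts with $\pi=\emptyset$ and repeats the following round.
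\begin{enumerate}
\item If no term is alive under $\theta\rst\pi$, stop. Otherwise let $T$ be the first such term. If $T$ is true under $\theta\rst\pi$, stop.
\item \emph{Request} the edges of $\theta(T)\setminus\pi$.
\item Add a \emph{reply} to $\pi$. A reply is a set of proper edges, each meeting a requested edge, that covers all vertices of the requested edges and forms a matching together with $\pi$.
\end{enumerate}
We call $\theta$ \emph{$t$-bad} for the list if some choice of replies leads to at least $t$ requested edges in total. The last request need not be answered.

\begin{lemma}\label{lem:switch}
For every list of terms, a $K$-hidden random projection is $t$-bad with probability at most $(300\,dn/K)^t$.
\end{lemma}

\begin{proof}
For each $t$-bad $\theta$, choose a run that witnesses this, and let $e_1,\dots,e_t$ be its first $t$ requested edges. The \emph{record} of $\theta$ lists, for each $j$:
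\begin{itemize}
\item the edge $e_j$;
\item the position, in the term of its round, of a fact mapped to $e_j$;
\item whether $e_j$ is the first edge of its round;
\item the reply edges at the vertices of $e_j$, if its round precedes that of $e_t$.
\end{itemize}
There are at most $(6n\cdot d\cdot2\cdot25)^t$ records. It suffices to show that each occurs with probability at most $K^{-t}$.

Fix a record that occurs. It determines $\sigma_j=\{e_j,\dots,e_t\}$ and the union $\pi_j$ of the replies before the round of $e_j$. Put $\sigma_{t+1}=\emptyset$. Requested edges are disjoint from all earlier replies, and those replies cover all earlier requests. So $e_1,\dots,e_t$ are pairwise disjoint, and $\pi_j\cup\sigma_j$ is a matching.

For an arbitrary $\theta$, let $f_j$ be the fact at the $j$th recorded position in the first term alive under $\theta\rst(\pi_j\cup\sigma_j)$. Let $A_j$ be the event that $f_j$ exists and $\theta(f_j)=e_j$.

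Suppose that $\theta$ has the fixed record, and let $T$ be the term of the round of $e_j$. The set $\theta(T)$ lies in the union of $\pi_j$ and the request of that round, so $T$ is alive under $\theta\rst(\pi_j\cup\sigma_j)$. No earlier term is alive even under $\theta\rst\pi_j$. Hence all the events $A_j$ hold.

Now $f_j$ is determined by $\theta\rst\sigma_j$. Since $e_j$ is disjoint from the edges of $\sigma_{j+1}$, we have $\theta(f_j)=e_j$ if and only if $(\theta\rst\sigma_{j+1})(f_j)=e_j$. Thus $A_j$ is determined by $\theta\rst\sigma_{j+1}$. It follows that $\theta\rst\{e_j\}$ determines $f_j$ and all of $A_1,\dots,A_{j-1}$. As $\theta$ is $K$-hidden,
\[
 \Pr[A_1\cap\dots\cap A_j]\le \Pr[A_1\cap\dots\cap A_{j-1}]/K .
\]
Applying this for $j=1,\dots,t$ gives the bound $K^{-t}$.
\end{proof}

\begin{theorem}\label{thm:criterion}
Let $n\ge1200$ be a square. Suppose that $\phi$ has a random frame over $H_n$ that is always critical and is $K$-hidden, where $K\ge600\,dn$. Then every $d$-ary proof for $\phi$ has size at least $2^{\lfloor n/1200\rfloor-1}$.
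\end{theorem}

\begin{proof}
Let $t=\lfloor n/1200\rfloor$, and suppose that a proof has fewer than $2^{t-1}$ clauses. The \emph{terms of a literal} in the variables $x_1,\dots,x_k$ are the lists of facts $x_1=a_1,\dots,x_k=a_k$ that make it true. The terms of a clause are those of its literals, in some fixed order. For each lemma $C$, choose a valid subclause $C^\Sigma$ of a single sort $\Sigma$.

By Lemma~\ref{lem:switch} and a union bound, there is a critical frame $\omega$ such that $\omega^0$ is not $t$-bad for any clause of the proof, and $\omega^\Sigma$ is not $t$-bad for any chosen subclause $C^\Sigma$. Fix this frame.

Let $\theta$ be one of these projections, taken with one of its lists, and let $\tau$ be safe with $|\tau|\le4t$. We \emph{run $\theta$ from $\tau$} as follows. Start with $\pi=\emptyset$. At each request, extend the safe matching by Lemma~\ref{lem:safe} until it covers the requested vertices, and reply with the covering edges. Fewer than $t$ edges are requested and $6t\le n/200$, so the lemma always applies. The run stops with safe matchings $\pi\subseteq\tau'$ such that
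\[
 \tau\subseteq\tau',\qquad |\tau'|\le|\tau|+2t,\qquad |\pi|\le2t .
\]
Under $\theta\rst\pi$, either some term of the list is true or none is alive.

Say that a proper matching $\tau$ \emph{kills} $C$ if no term of $C$ is alive under $\omega^0\rst\tau$. In that case
\begin{equation}\label{eq:kill}
 \text{no term of $C$ is true under $\omega\rst\tau'$ for any proper matching $\tau'\supseteq\tau$.}
\end{equation}
We show by induction along the proof that no safe $\tau$ with $|\tau|\le2t$ kills a clause. Suppose that such a $\tau$ kills $C$.

\emph{Input clauses.} Extend $\tau$ to cover the at most four vertices given by criticality. This is possible because $2t+4\le6t$. Some term of $C$ becomes true, contradicting~\eqref{eq:kill}.

\emph{Lemmas.} Run $\omega^\Sigma$ on $C^\Sigma$ from $\tau$, obtaining $\pi\subseteq\tau'$. Extend $\tau'$ to a perfect matching $\mu$. The values given by $\mu$ satisfy the valid clause $C^\Sigma$. So some term of $C^\Sigma$ is true under $\omega^\Sigma\rst\mu$, and is therefore alive under $\omega^\Sigma\rst\pi$. Hence the run stopped with a true term. That term is true under $\omega\rst\tau'$, contradicting~\eqref{eq:kill}.

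\emph{Resolvents.} Let $C$ be derived from $C_1$ and $C_2$. Run $\omega^0$ on $C_1$ from $\tau$, and then on $C_2$ from the resulting safe matching. Let $\tau''$ be the final safe matching. By induction, the replies of the $i$th run do not kill $C_i$. So each $C_i$ has a term that is true under $\omega\rst\tau''$. By~\eqref{eq:kill}, these terms belong to the two literals resolved upon. The values given by $\tau''$ then satisfy both an atom and its negation, which is impossible.

This completes the induction. But the empty matching is safe and kills the empty clause, a contradiction.
\end{proof}

Loops are used only in the case of lemmas. They turn a safe matching into an actual assignment, to which the validity of the lemma can be applied.

\section{Challenge problem}
\label{sec:problem}

We recall the problem from~\cite{HHK}. A write $w_\init$ sets a shared location to $0$. For $1\le i\le N$, thread $i$ reads the location (event $r_i$) and writes back that value plus one (event $w_i$). A further thread performs a read $r_\assert$ and asserts that the result is at most $N$.

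\paragraph{Partial-order encodings.}
Below, $r$ ranges over the reads and $w,w'$ over the writes. Events have clock variables $c_r,c_w$ and selection variables $s_r,s_w$. Each read has a value variable $v_r$. Put $\val(w_\init)=0$ and $\val(w_i)=v_{r_i}+1$. Both encodings contain the clauses
\begin{align*}
\mathbf{PPO}:&\quad c_{w_\init}\prec c_r,\qquad c_{r_i}\prec c_{w_i},\\
\mathbf{WW}:&\quad c_w\prec c_{w'}\lor c_{w'}\prec c_w,\qquad s_w\ne s_{w'}\qquad(w\ne w'),\\
\mathbf{RW}:&\quad c_w\prec c_r\lor c_r\prec c_w,\\
\mathbf{RF_{TO}}:&\quad \textstyle\bigvee_w s_w=s_r,\\
\mathbf{RF}:&\quad s_w=s_r\Rightarrow c_w\prec c_r,\qquad s_w=s_r\Rightarrow \val(w)=v_r,
\end{align*}
and the negated assertion $v_{r_\assert}>N$. The cubic encoding $\phi^3$ adds
\[
\mathbf{FR}:\quad (s_w=s_r\land c_w\prec c_{w'})\Rightarrow c_r\prec c_{w'} .
\]
The quadratic encoding $\phi^2$ instead has further clock variables $\su_r$ and adds
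\[
\mathbf{SUP}:\quad s_w=s_r\Rightarrow c_w=\su_r,\qquad c_w\preceq c_r\Rightarrow c_w\preceq\su_r .
\]
From now on $\phi$ is either formula. All its atoms have arity at most two. Our proofs are unchanged if the clock clauses in $\mathbf{WW}$ and $\mathbf{RW}$ are written as disequalities, if $\mathbf{PPO}$ is closed under transitivity, or if the $s_w$ are replaced by distinct constants.

\paragraph{Theories.}
As in~\cite{HHK}, clocks, selections and values belong to three separate theories. We assume throughout that:
\begin{itemize}
\item the clock domain is totally ordered and has at least $2N+4$ elements;
\item the selection domain has at least $N+1$ elements;
\item values are integers, reals, or unsigned bit-vectors with at least $N+2$ values.
\end{itemize}
The first two domains may carry any further structure. The argument of~\cite{HHK} needs only $2N+2$ clock values. We show in Section~\ref{sec:upper} that $2N+4$ cannot be lowered once new atoms are allowed.

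\paragraph{Bit-blasting.}
Suppose that all three theories are bit-vectors. For each atom of $\phi$, choose a Boolean circuit of fan-in at most two that computes it from the bits of its variables. The circuits may share gates. A \emph{bit-blasting} of $\phi$ has a propositional variable for each bit and each gate. It consists of the usual defining clauses of the gates, and the clauses of $\phi$ with each atom replaced by its output gate.

\section{Lower Bounds for the Two Encodings}
\label{sec:lower}

To violate the assertion, the $N$ incrementing threads would have to read all $N+1$ values $0,\dots,N$. Our frames assign most threads to values at random. The other $n-1$ threads compete for the remaining $n$ values along the edges of $H_n$.

Let $n\le N/6$ be a square. A \emph{layout} consists of an injection $\lambda:X\to\{1,\dots,N\}$ and a word
\[
 u_{-1}\,u_0\,u_1\cdots u_N\,u_{N+1},\qquad u_{-1}=\init,\quad u_{N+1}=\assert .
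\]
The threads in $\lambda(X)$ are \emph{free}. The letters $u_0,\dots,u_N$ list the $n$ slots and the $N-n+1$ threads that are not free, each once, with no two slots adjacent. The \emph{owner} of an event, and of its variables, is its thread, or $\init$, or $\assert$.

Fix clock values $\gamma_0\prec\dots\prec\gamma_{2N+3}$ and distinct selection values $y_\init,y_1,\dots,y_N$. The values \emph{at position $a$} for the variables of an owner are
\begin{equation}\label{eq:pos}
 v_r=a,\qquad \su_r=\gamma_{2a},\qquad c_r=\gamma_{2a+1},\qquad c_w=\gamma_{2a+2}.
\end{equation}
Here $\init$ has only a write and $\assert$ only a read. A layout defines a frame by the following rules.
\begin{enumerate}
\item Each $s_w$ has the constant value $y_o$, where $o$ owns $w$.
\item If an owner is the letter $u_a$, its clock and value variables are the constants~\eqref{eq:pos}.
\item Let $u_a$ own the read $r$. If $u_{a-1}$ is not a slot, then $s_r$ is the constant $y_{u_{a-1}}$. If $u_{a-1}$ is a slot $b$, then $s_r$ is anchored at $b$. Its label is $y_{\lambda(\xi)}$ on the edge $\{\xi,b\}$ and $y_{u_{a-2}}$ on the loop.
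\item All variables of a free thread $\lambda(\xi)$, other than its $s_w$, are anchored at $\xi$. On an edge $\{\xi,b\}$ with $b=u_a$, the clock and value variables have the labels~\eqref{eq:pos}, and $s_r$ has the label $y_{u_{a-1}}$.
\end{enumerate}
Since slots are not adjacent, these labels are well defined. Each labelling is injective.

\begin{lemma}\label{lem:critical}
The frame of every layout is critical for $\phi$.
\end{lemma}

\begin{proof}
For the $\mathbf{RF_{TO}}$ clause of $r$, take the anchor of $s_r$, if there is one. Every value that $s_r$ can receive is the value of some $s_w$.

Any other clause has at most four anchored variables, and we take their anchors. Let $\tau$ be a proper matching that covers them. For each $\{\xi,b\}\in\tau$, place the thread $\lambda(\xi)$ at the position of $b$. Then distinct owners have distinct positions, and the clock and value variables of the clause obey~\eqref{eq:pos}. This satisfies $\mathbf{PPO}$, $\mathbf{WW}$, $\mathbf{RW}$ and the negated assertion.

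If $r$ is at position $a$ and $w$ at position $a'$, then $c_w\preceq c_r$ means $a'\le a-1$. This gives $c_w\preceq\gamma_{2a}=\su_r$, as the second $\mathbf{SUP}$ clause requires.

The remaining clauses have the premise $s_w=s_r$. Since $\tau$ has no loop, this premise implies that both owners have positions, say $a$ for $r$ and $a-1$ for $w$. Then $\val(w)=a=v_r$ and $c_w=\su_r\prec c_r$. Moreover, a write $w'$ with $c_w\prec c_{w'}$ has position at least $a$, so $c_r\prec c_{w'}$.
\end{proof}

\begin{lemma}\label{lem:hidden}
The frame $\omega$ of a uniformly random layout is $(N/4)$-hidden.
\end{lemma}

\begin{proof}
Let $\theta$ be $\omega^0$ or some $\omega^\Sigma$. Fix an edge $e$ and a fact $f$. It suffices to find a random variable $Z$ that determines $\theta\rst\{e\}$ and satisfies $\Pr[\theta(f)=e\mid Z]\le4/N$.

Suppose first that $e=\{\xi,b\}$ is proper. Let $Z$ consist of the word with $b$ replaced by $\lambda(\xi)$, together with the restriction of $\lambda$ to $X\setminus\{\xi\}$. Applying rules 1--4 to $Z$ and the graph $H_n-\xi-b$ gives exactly $\omega\rst\{e\}$. So $Z$ determines $\theta\rst\{e\}$.

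A layout with a given $Z$ is obtained by choosing a thread in the word that is not adjacent to a slot, declaring it to be $\lambda(\xi)$, and replacing it by $b$. There are at least $N+1-3(n-1)\ge N/2$ choices, all equally likely. Write $f$ as $x=a$. If $\theta(f)=e$, then either $\lambda(\xi)$ owns $x$, or $x$ is a selection variable and $a=y_{\lambda(\xi)}$. At most two choices have this property.

Suppose now that $e=\{b\}$ is a loop. Only selection variables are anchored at slots, and $\omega^0$ takes no loop as a value. So we may assume that $\theta$ is the selection part of $\omega$. Let $Z$ consist of $\lambda$ and the word with $b$ deleted. The rules for selection variables refer only to neighbouring letters, and not to absolute positions. Applying them to $Z$ and $H_n-b$ gives $\theta\rst\{e\}$.

A layout with a given $Z$ is obtained by inserting $b$ between two consecutive letters, neither of which is a slot. There are at least $N+1-2(n-1)\ge N/2$ equally likely choices. If $\theta(s_r=a)=e$, then $b$ immediately precedes the owner of $r$. At most one choice has this property.
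\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $\varepsilon>0$ such that, under the assumptions of Section~\ref{sec:problem} and for every $d\ge2$, all $d$-ary proofs for $\phi^3$ or $\phi^2$ have size at least $2^{\varepsilon N/d}$.
\end{theorem}

\begin{proof}
Every proof has at least two clauses. By taking $\varepsilon$ small, we may therefore assume that $N/d$ exceeds any given constant. Let $n$ be the largest square with $n\le N/(2400d)$. Then $n\ge N/(9600d)$ and $N/4\ge600\,dn$. By Lemmas~\ref{lem:critical} and~\ref{lem:hidden}, Theorem~\ref{thm:criterion} applies. It gives size at least $2^{\lfloor n/1200\rfloor-1}=2^{\Omega(N/d)}$.
\end{proof}

\begin{corollary}\label{cor:blast}
Under the same assumptions, every resolution refutation of a bit-blasting of $\phi^3$ or $\phi^2$ has size at least $2^{\varepsilon N/2}$.
\end{corollary}

\begin{proof}
Each bit and each gate is a function of at most two variables of one sort, so we may regard it as an atom of arity at most two. The defining clauses of the gates are then valid. The other clauses are those of $\phi$, with atoms replaced by equivalent ones, so the frames remain critical for them. The refutation is a $2$-ary proof, and the proof of Theorem~\ref{thm:main} applies.
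\end{proof}

Over the fixed alphabet, the count in~\cite{HHK} uses only executions in which $r_\assert$ comes last. Including its other positions gives the correct asymptotics. The proof is in Appendix~\ref{app}.

\begin{theorem}\label{thm:fixed}
Assume in addition that the value domain has more than $2N$ elements. Every fixed-alphabet proof for $\phi^3$ or $\phi^2$ has at least $\lfloor\mathrm{e}N!\rfloor$ lemmas, and some such proof has $\lfloor\mathrm{e}N!\rfloor+O(N^3)$ lemmas.
\end{theorem}

\section{Upper Bounds}
\label{sec:upper}

We now show that the lower bounds are close to optimal. In this section, deriving a clause means deriving it or one of its subclauses. We use the standard fact that if unit propagation from the negation of a clause reaches a conflict in $m$ steps, then the clause can be derived by at most $m$ resolution steps.

\begin{theorem}\label{thm:upper}
Let $2\le d\le N$ and $q=\lceil N/(d-1)\rceil$. Both encodings have $d$-ary proofs with $O(N^3)$ lemmas and size $O(N^2d^{\,q})=2^{O((N/d)\log d)}$.
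\end{theorem}

\begin{proof}
Write $\delta_r$ for the term $v_{r_\assert}-v_r$. We first derive
\[
 P_k=\bigvee_{i=1}^N(\delta_{r_i}=k)\qquad(1\le k\le N+1).
\]
For $0\le k\le N$, the following are lemmas:
\[
 (\delta_r=k\land 0=v_r)\Rightarrow\lnot(v_{r_\assert}>N),\qquad
 (\delta_r=k\land v_{r_i}+1=v_r)\Rightarrow\delta_{r_i}=k+1 .
\]
With $\mathbf{RF}$, $\mathbf{RF_{TO}}$ and the negated assertion, they give $\lnot(\delta_r=k)\lor P_{k+1}$ in $O(N)$ steps. Starting from the lemma $\delta_{r_\assert}=0$, we obtain all the $P_k$ in $O(N^3)$ steps.

Partition the threads into blocks $J_1,\dots,J_q$ of size at most $d-1$. Let the atom $G_j(k,m)$ state that more than $m$ threads $i\in J_j$ satisfy $\delta_{r_i}\le k$. Its arity is at most $d$. For $i\in J_j$, $1\le k\le N+1$ and $0\le m\le|J_j|$, we learn the $O(N^3)$ lemmas
\begin{gather*}
 \delta_{r_i}=k\Rightarrow G_j(k,0),\qquad G_j(k-1,m)\Rightarrow G_j(k,m),\qquad \lnot G_j(k,|J_j|),\\
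 \bigl(G_j(k-1,m-1)\land\delta_{r_i}=k\bigr)\Rightarrow G_j(k,m)\qquad(m\ge1).
\end{gather*}
For each integer vector $\mathbf m$ with $0\le m_j\le|J_j|$, put $k=1+\sum_jm_j$ and
\[
 Q_{\mathbf m}=\bigvee_{j=1}^q G_j(k,m_j).
\]
We derive these clauses by induction on $k$. Let $i\in J_j$. If $m_j=0$, the first lemma is a subclause of $\lnot(\delta_{r_i}=k)\lor Q_{\mathbf m}$. Otherwise we obtain this clause in $O(q)$ steps from the clause for the vector with $m_j$ decreased by one, using the last lemma for block $j$ and the second lemma for the other blocks. Resolving the $N$ clauses so obtained with $P_k$ gives $Q_{\mathbf m}$.

There are at most $d^{\,q}$ vectors, and each costs $O(N^2)$ steps. For $\mathbf m=(|J_1|,\dots,|J_q|)$, the third lemma refutes every literal of $Q_{\mathbf m}$. Finally, $d^{\,q}>N$ and $q\le3N/d$ give the stated bounds.
\end{proof}

For $d=2$, the new atoms in this proof are just difference constraints. After bit-blasting, these atoms are not available. The next proof uses the clock atoms of the input instead.

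\begin{theorem}\label{thm:blast}
A bit-blasting of $\phi^3$ or $\phi^2$ with $g$ gates and words of at most $\beta$ bits has a resolution refutation of size $2^{N+O(\beta)}g$. If $\beta=O(\log N)$ and $g=N^{O(1)}$, this is $2^NN^{O(1)}$.
\end{theorem}

\begin{proof}
We identify atoms with their output gates. Let $[v_r\ne a]$ be the clause over the bits of $v_r$ that excludes the value $a$. Note that $N<2^\beta$.

Call a clause \emph{local} if it is valid and consists of bits and atoms of at most four word variables. A local clause can be derived in $2^{O(\beta)}g$ steps. Indeed, from the negation of the clause and any assignment to the remaining bits of these words, unit propagation through the gates reaches a conflict. We then resolve those bits away.

We derive the local clauses
\begin{gather}
 \lnot(c_{w_i}\prec c_{r_i})\lor\lnot(c_{r_i}\prec c_{w_i}),\label{eq:asym}\\
 (c_{w_j}\prec c_{r_i}\land c_{r_i}\prec c_{w_i}\land c_{w_i}\prec c_r)\Rightarrow c_{w_j}\prec c_r.\label{eq:trans}
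\end{gather}
For every value $a>0$ we also derive
\begin{equation}\label{eq:bits}
 [v_r\ne a]\lor\lnot(0=v_r),\qquad [v_r\ne a]\lor\lnot(v_{r_i}+1=v_r)\lor\ell,
\end{equation}
where $\ell$ ranges over the bit literals that describe $v_{r_i}=a-1$. Tautologies are omitted. All of this costs $2^{O(\beta)}g$ steps.

For each read $r$, set $S\subseteq\{1,\dots,N\}$ and value $a>N-|S|$, we derive
\[
 D(r,S,a)=[v_r\ne a]\lor\bigvee_{j\in S}c_{w_j}\prec c_r
\]
by downward induction on $|S|$. Assume the negation of this clause together with $s_w=s_r$, and apply unit propagation.
\begin{itemize}
\item If $w=w_\init$, then $\mathbf{RF}$ and~\eqref{eq:bits} give a conflict, since $a>0$.
\item If $w=w_i$ with $i\in S$, then $\mathbf{RF}$ gives $c_{w_i}\prec c_r$, a conflict.
\item If $w=w_i$ with $i\notin S$, then $\mathbf{RF}$ and~\eqref{eq:bits} set the bits of $v_{r_i}$ to $a-1$. Also $\mathbf{RF}$, $\mathbf{PPO}$, \eqref{eq:asym} and~\eqref{eq:trans} give $\lnot(c_{w_j}\prec c_{r_i})$ for all $j\in S\cup\{i\}$. Unless a conflict has already occurred, this falsifies the earlier clause $D(r_i,S\cup\{i\},a-1)$.
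\end{itemize}
Each case takes $O(N+\beta)$ steps, and resolving the results with $\mathbf{RF_{TO}}$ gives $D(r,S,a)$. There are at most $(N+1)2^{N+\beta}$ such clauses.

Taking $S=\emptyset$ gives $[v_{r_\assert}\ne a]$ for all $a>N$. For $a\le N$ the same clause follows from a local clause and the negated assertion. Resolving on the bits of $v_{r_\assert}$ gives the empty clause.
\end{proof}

Since $2^NN^{O(1)}=(N!)^{o(1)}$, the factorial lower bound conjectured in~\cite{HHK} does not hold.

\paragraph{Small clock domains.}
Theorem~\ref{thm:main} fails if there are at most $2N+3$ clock values. Number them in order, starting from $0$. For $k=0,\dots,N$ and every $r$, derive $c_r\le2k+2\Rightarrow v_r\le k$ as follows. If $r$ reads from $w_\init$, then $v_r=0$. If it reads from $w_i$, then $1\le c_{r_i}\le2k$. This is impossible for $k=0$, and otherwise gives $v_{r_i}\le k-1$ by induction. Each clause takes $O(N)$ steps. For $k=N$ the premise is valid, so there is a $2$-ary proof of size $O(N^3)$.

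\section{Conclusion}
\label{sec:concl}

Under the domain assumptions of Section~\ref{sec:problem}, the fixed alphabet accounts for the factorial growth of proofs for the challenge problem, but not for their exponential growth. New theory atoms of constant arity reduce the size to $2^{\Theta(N)}$ and no further. The same holds for bit-blasting with short words and small circuits.

The closest work is~\cite{HHK}. Robere, Kolokolova and Ganesh~\cite{RKG} later introduced the systems $\mathrm{Res}(\Th)$ and $\mathrm{Res}^*(\Th)$ to model solvers without and with new literals. Our $d$-ary proofs follow the second model. They bound the arity and keep the theories separate, but they allow relations that the theories cannot express.

Our method draws on work on the pigeonhole principle. Critical assignments go back to Haken~\cite{Haken}, and safe matchings adapt the complexity measures of Beame and Pitassi~\cite{BP} and of Ben-Sasson and Wigderson~\cite{BW}. Lemma~\ref{lem:switch} is a switching lemma in the sense of H\aa stad~\cite{Hastad}, and its records come from Razborov's encoding argument; see~\cite{Thapen}. The classical switching lemmas for matchings~\cite{PBI,KPW} leave a complete bipartite graph whose size is a small power of $N$. We leave a randomly placed sparse expander, which can have $\Omega(N/d)$ vertices. Restrictions that leave a smaller expander were used for Tseitin formulas in~\cite{PRST}. What we add is the hiding condition, which gives the exponent $N/d$ for all $d$, and its use on each sort separately, which handles unrestricted theory lemmas.

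A factor $O(\log d)$ remains between the exponents in Theorems~\ref{thm:main} and~\ref{thm:upper}. Our lower bound also does not cover fresh theory variables or atoms that mix the theories, and it is trivial for atoms in a constant fraction of the variables. In particular, we do not know whether the challenge problem has short proofs with linear atoms of unbounded arity.

\appendix
\section{Remaining Proofs}
\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:safe}}]
For a proper matching $\rho$, let $I(\rho)$ be the set of slots whose loop lies in a perfect matching containing $\rho$.

Fix a slot $b$. By~\eqref{eq:GG}, every nonempty $I\subseteq B\setminus\{b\}$ has more than $|I|$ neighbours in $X'$, and so at least $|I|$ in $X$. Hall's theorem matches $B\setminus\{b\}$ with $X$. Hence $I(\emptyset)=B$, and the empty matching is safe.

Next we show that if $I=I(\rho)$ is nonempty, then its neighbourhood in $X'$ satisfies
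\begin{equation}\label{eq:nbhd}
 |\Gamma(I)|\le|I|+|\rho| .
\end{equation}
Fix a perfect matching $\mu\supseteq\rho$, with its loop at $b_0$. Let $\xi\in X$ be adjacent to some $b\in I$ and not covered by $\rho$, and let $\{\xi,b'\}\in\mu$. Choose a perfect matching $\mu'\supseteq\rho$ with its loop at $b$. The proper edges of the symmetric difference of $\mu$ and $\mu'$ contain an alternating path from $b_0$ to $b$, which is trivial if $b=b_0$. This path avoids the vertices of $\rho$.

If $\xi$ is on the path, cut the path after the edge $\{\xi,b'\}$. Otherwise extend it by $\{b,\xi\}$ and $\{\xi,b'\}$. Switching $\mu$ along the resulting path moves the loop to $b'$. Thus $b'\in I\setminus\{b_0\}$, and there are at most $|I|-1$ such vertices $\xi$. Adding the $|\rho|$ vertices of $X$ covered by $\rho$ and the deleted vertex gives~\eqref{eq:nbhd}.

Now let $\tau$ and $u$ be as in the lemma. For each slot in $I(\tau)\setminus\{u\}$, a witnessing perfect matching uses one of the at most five proper edges at $u$. For one such edge $e$, the matching $\rho=\tau\cup\{e\}$ therefore has
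\[
 |I(\rho)|\ge(n/2-1)/5\ge n/12 .
\]
If $|I(\rho)|\le n/2$, then~\eqref{eq:GG} and~\eqref{eq:nbhd} give $|\rho|\ge\frac{11}{144}\kappa n>n/200$, contrary to the assumption. So $\rho$ is safe.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
Let $p=(i_1,\dots,i_k)$ range over the sequences of distinct threads, with $0\le k\le N$. Their number is $\sum_{k=0}^N N!/(N-k)!=\lfloor\mathrm{e}N!\rfloor$.

For the lower bound we follow the argument of~\cite{HHK}. Consider the serial execution that performs $w_\init$, then the threads of $p$ in order, then $r_\assert$, and then the other threads in increasing order. Give the clock, selection and value variables the values that describe this execution. All input clauses hold except the negated assertion. The writes have distinct values, so $\val(w)=v_r$ holds exactly when $r$ reads from $w$.

Let $M_p$ be the resulting set of true literals, with the atom $v_{r_\assert}>N$ changed to true. It satisfies the input propositionally. Since resolution is sound, every fixed-alphabet proof has a lemma that $M_p$ falsifies. It remains to show that $M_p\cap M_{p'}$ is satisfiable in the theory when $p\ne p'$, for then no lemma is falsified by both.

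Tracing reads backwards from $r_\assert$ recovers the sequence. So some $r\in\{r_{i_1},\dots,r_{i_k},r_\assert\}$ reads from a write $w$ in the execution for $p$ but not in that for $p'$. In the assignment for $p$, add $h=N+1-k$ to $v_r$ and to the value of every read that depends on $r$ through a chain of increments. Then $v_{r_\assert}=N+1$.

If $r=r_\assert$, the writes still have the values $0,\dots,N$. If $r=r_{i_j}$, they have the values $0,\dots,j-1$ and $j+h,\dots,N+h$, while $v_r=j-1+h$. No value exceeds $2N$, so there is no overflow. In both cases $v_r$ equals the value of no write, and every other read agrees with its own write only. The new assignment thus satisfies all literals of $M_p$ except $\val(w)=v_r$. That literal is not in $M_{p'}$, which proves the lower bound.

For the upper bound, learn the $O(N^3)$ clauses~\eqref{eq:asym} and~\eqref{eq:trans}, which use only input atoms. For each $p$, also learn the negation of
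\[
 0=v_{r_{i_1}}\ \land\ v_{r_{i_1}}+1=v_{r_{i_2}}\ \land\ \dots\ \land\ v_{r_{i_k}}+1=v_{r_\assert}\ \land\ v_{r_\assert}>N .
\]
For $k=0$, this conjunction is $0=v_{r_\assert}\land v_{r_\assert}>N$.

Suppose that a propositional assignment satisfies the input and these lemmas. Starting at $r_\assert$, use $\mathbf{RF_{TO}}$ to pass from a read to a selected write, and pass from $w_i$ to $r_i$. If a thread $i$ repeats, then $\mathbf{RF}$, $\mathbf{PPO}$ and~\eqref{eq:trans} give $c_{w_i}\prec c_{r_i}$, which contradicts~\eqref{eq:asym}. So the walk reaches $w_\init$ through distinct threads. By $\mathbf{RF}$, the lemma for the reversed sequence of these threads is false. The clauses are therefore propositionally unsatisfiable, and resolution refutes them.
\end{proof}

\end{document}
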